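# A Short Derivation of the Optimal Stopping Boundary for Simulation Selection

Claude

*Autonomous unpublished manuscript*

A manager who can simulate a project before committing to it must weigh information against delay. Chick and Gans solved a diffusion model of this problem for one project, with Gaussian output of known variance, a normal prior, discounting and a constant sampling cost. The solution is a stopping boundary $b(s)$, where $s$ is the standardized prior variance. Its difficult part, the asymptotic form of $b$, is imported from the work of Chang and Lai on Gittins indices. This paper gives a short, self-contained proof of the solution for the same model. It includes the limit $b(s)/s\to1/\sqrt2$ as $s\to0$ and the full expansion $b(s)^2/s=2\log s-\log\log s-\log16\pi+o(1)$ as $s\to\infty$. Both upper bounds follow from one likelihood-ratio inequality. Both lower bounds follow from stopping rules made of at most two straight lines.

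*Key words:* simulation, economics of simulation, optimal stopping, free boundary problem, Gittins index

---

Simulating a proposed system protects a firm against building a bad one, but it also postpones the revenue from a good one. A manager therefore needs to know how high the estimated net present value (NPV) must be before further simulation stops paying for itself.

Chick and Gans (2007, 2009) answer this question for one system in a Gaussian diffusion model with known sampling variance. Their main result occupies Theorems 1–3 of the 2007 manuscript, whose numbering we use. It says that the optimal policy is a threshold rule, that one standardized boundary serves all costs and discount rates, and that this boundary has explicit asymptotics. The first two claims have short proofs. For the third, they identify the boundary with that of a bandit problem and cite Chang and Lai (1987).

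This paper proves all three claims directly. The idea is to describe a stopping rule only by its expected discounted delay $f(x)$ when the true mean is $x$. A good rule would make $f$ large for negative $x$ and small for positive $x$. One inequality limits how far any rule can do this, and straight-line rules attain the limit asymptotically. The proof of the asymptotics needs no differential equation, no approximation of the value function and no regularity of the boundary.

Section 1 defines the problem, and §2 reviews earlier work. Section 3 gives three lemmas, and §4 states the theorems. Section 5 gives an illustration, and §6 discusses scope. The Appendix contains the proofs.

## 1. Problem Description

### 1.1. One Simulated Alternative

A project has unknown expected NPV $\Theta\sim\texttt{Normal}(\mu_0,\sigma^2/t_0)$, with $\sigma,t_0>0$ known. The cumulative output of $r\ge0$ replications is $Y_r=\Theta r+\sigma W_r$, where $W$ is a standard Brownian motion independent of $\Theta$. Sampling costs $c\ge0$ per replication, and the discount rate is $\delta>0$. The manager implements the project at a stopping time $T\in[0,\infty]$ of $Y$. The optimal expected discounted reward is

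$$\mathcal V=\sup_T \mathrm E\Big[-\int_0^T ce^{-\delta r}\,dr+e^{-\delta T}\Theta\Big],\tag{1}$$

with $e^{-\infty}=0$.

### 1.2. The Standardized Problem

In the standardized problem, $\theta\sim\texttt{Normal}(w,s)$, the manager observes $X_t=\theta t+W_t$, and

$$B(w,s)=\sup_\tau \mathrm E[\theta e^{-\tau}].\tag{2}$$

Here $\tau\in[0,\infty]$ ranges over stopping times of the right-continuous filtration generated by $X$. We write $\mathrm P_x$ and $\mathrm E_x$ for the law of $X$ and its expectation given $\theta=x$.

At time $t$ the posterior mean is $M_t=(w+sX_t)/(1+st)$ and the posterior variance is $s_t=s/(1+st)$. The mean is a continuous Gaussian martingale with variance $s-s_t$. Hence $M_t=w+Z_{s-s_t}$ for a standard Brownian motion $Z$. Since $\mathrm E[\theta e^{-\tau}]=\mathrm E[M_\tau e^{-\tau}]$ and $t=1/s_t-1/s$,

$$B(w,s)=\sup_{0\le\nu\le s}\mathrm E\Big[(w+Z_\nu)\exp\Big\{\frac1s-\frac1{s-\nu}\Big\}\Big],\tag{3}$$

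where $\nu$ is a stopping time of $Z$ and the payoff at $\nu=s$ is zero. This is Problem (12) of Chick and Gans (2007), so $B$ is their $B_1$. The function $b$ below is their $b_1$.

## 2. Literature Review

Two lines of work bear on this paper. One studies the boundary itself, and the other supplies our tools.

Bather (1983) showed that $b(s)/\sqrt s$ is nondecreasing, that $b(s)\le s/\sqrt2$, and that $b(s)/s\to1/\sqrt2$ as $s\to0$. Chang and Lai (1987) obtained the expansion for large $s$. Our account of these two papers follows Yao (2006) and Russo (2021). Brezzi and Lai (2002) used both limits to approximate Gittins indices. We know of no proof of the full large-$s$ expansion other than that of Chang and Lai, whose analysis Russo calls "highly complex."

Two later papers give elementary arguments for less precise, discrete-time statements. Russo (2021) finds the leading term of the discounted Gaussian index, which does not determine the $\log\log$ term or the constant. Lattimore (2016) bounds a finite-horizon index up to an unspecified constant factor inside the logarithm. His lower bound evaluates a chosen stopping rule separately on several ranges of the true mean, and ours has the same outline.

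The tools are classical. The time change in (3) is due to Chernoff (1961), and the ratio in (6) below is that of Gittins (1979). Bounding sampling effort by a change of measure goes back to Wald (1947) and Lai and Robbins (1985). The power of the likelihood ratio used for Lemma 2 is the one that solves the Brownian bandit with a two-point prior (e.g., Bolton and Harris 1999). The shift that removes the sampling cost is from Chick and Gans (2007).

Our contribution is the proof rather than the statement. Applying the two-point inequality across the whole prior, and matching it with a two-line rule, is enough to recover the constant $16\pi$.

## 3. Preliminaries

For a stopping time $\tau$, define its *delay function*

$$f(x)=\mathrm E_x[1-e^{-\tau}]=\mathrm E_x\int_0^\tau e^{-t}\,dt.$$

We will use the bounds $\mathrm P_x(\tau=\infty)\le f(x)\le \mathrm E_x[\tau]$ and the identity

$$\mathrm E[\theta e^{-\tau}]=w-\mathrm E[\theta f(\theta)].\tag{4}$$

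Stopping at once earns $w$. Simulation is therefore strictly worthwhile exactly when

$$\mathrm E[\theta f(\theta)]<0\quad\text{for some stopping time }\tau.\tag{5}$$

Now let $\xi\sim\texttt{Normal}(0,s)$ be independent of $W$, and set

$$b(s)=\sup_\tau\frac{\mathrm E[\xi(1-e^{-\tau})]}{\mathrm E[1-e^{-\tau}]}.\tag{6}$$

The supremum is over stopping times of $\xi t+W_t$ that are not almost surely zero. Thus $b(s)$ is the Gittins index of a Brownian arm with prior $\texttt{Normal}(0,s)$ and unit discount rate.

**LEMMA 1.** *For $w\in\mathbb R$ and $s>0$, the statements $B(w,s)>w$, (5), and $w<b(s)$ are equivalent.*

The next lemma is the key step. It says that no stopping rule can treat two drifts too differently.

**LEMMA 2.** *Let $f$ be the delay function of any stopping time. For real $x,y$ and $d=|x-y|$,*

$$f(x)\le\min\{2+d^2/2,\ e^{d/\sqrt2}\}\,f(y).\tag{7}$$

The exponential bound governs small $s$, and the quadratic bound governs large $s$. The first already gives Bather's inequality.

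**LEMMA 3.** *For all $w$ and $s>0$, $B(w,s)>0$ and $0<b(s)\le s/\sqrt2$.*

## 4. The Stopping Boundary for One Alternative

### 4.1. Structure of the Solution

The first theorem contains Theorems 1, 3 and EC.1 of Chick and Gans (2007).

**THEOREM 1.** *In the model of §1, with $b$ the Gittins index (6), the following hold.*

*(a) $B(w,s)\ge\max\{0,w\}$, and the continuation set $\mathcal C=\{(w,s):B(w,s)>w\}$ equals $\{(w,s):w<b(s)\}$. The function $b$ is positive, finite, continuous and strictly increasing. It is optimal to stop at $\tau^*=\inf\{t:M_t\ge b(s_t)\}$.*

*(b) $B$ and $b$ solve the free boundary problem*

$$0=-\frac{B}{s^2}-B_s+\frac12B_{ww}\ \text{ in }\mathcal C,\qquad B=w\ \text{ and }\ B_w=1\ \text{ at }w=b(s).$$

*(c) For all $c\ge0$ and $\delta>0$,*

$$\mathcal V=\sigma\sqrt\delta\;B\Big(\frac{\mu_0+c/\delta}{\sigma\sqrt\delta},\frac1{\delta t_0}\Big)-\frac c\delta.$$

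*Simulating is strictly better than implementing at once if and only if $\mu_0<\sigma\sqrt\delta\,b(1/(\delta t_0))-c/\delta$.*

### 4.2. Asymptotics of the Boundary

The second theorem is their Theorem 2, in the sharp form due to Chang and Lai. Its proof does not use Theorem 1.

**THEOREM 2.** *The boundary $b$ of the standardized problem satisfies $b(s)/s\to1/\sqrt2$ as $s\to0$, and*

$$\frac{b(s)^2}{s}=2\log s-\log\log s-\log16\pi+o(1)\qquad\text{as }s\to\infty.\tag{8}$$

The constant has an informal explanation, which the Appendix makes exact. Write $\theta^-=\max\{-\theta,0\}$. For large $s$ and $w$ near the boundary, $\theta$ is usually close to $w$, and its rare negative values are small compared with $w$. Rejecting bad projects with probability $p$ saves $p\,\mathrm E[\theta^-]$. By Lemma 2, it also delays a typical project by at least about $2p/w^2$, which costs $2p/w$. The two amounts balance when $w\,\mathrm E[\theta^-]=2$, and solving this equation gives (8).

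## 5. A Sample Simulation Selection Problem

Example 1 of Chick and Gans (2007) has $c=0$ and $1/\delta=262{,}800$ replications. It reports stopping thresholds of 3.7 and 2.57 posterior standard deviations after 14 and 663 replications. These correspond to $s\approx18{,}771$ and $s\approx396$. Dropping the $o(1)$ term in (8) gives $b(s)/\sqrt s\approx3.67$ and $2.50$. The comparison is only an illustration, since Theorem 2 gives no error bound at a fixed $s$.

## 6. Discussion and Conclusions

The asymptotics of the boundary follow from one constraint on delay functions and two explicit rules. Like the theorems that they reprove, our results concern the diffusion model for one alternative. They do not quantify the error of that model for discrete replications.

Theorem 4 of Chick and Gans (2007) is a separate result and is not reproved here. It adds the option of retiring with a sure reward $m>-c/\delta$, and its lower bound (23) on the value cannot hold at all prior means. To see this, note that in standardized units the terminal reward is $\max\{a,M_\tau\}$ for some $a>0$. Since $d\langle M\rangle_t=s_t^2\,dt\le s^2\,dt$, Itô's formula shows that $ae^{-t}\cosh(\sqrt2(M_t-w)/s)$ is a supermartingale. For sufficiently negative $w$ it dominates the discounted reward, so immediate retirement is optimal and the value is $m$. The second case of their (23) exceeds $m$, however, because $B>0$.

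Lemma 2 does not involve the prior. It may therefore also be useful for bounding indices under priors that are not normal.

## Appendix: Mathematical Proofs

Besides optional sampling and the Gaussian likelihood ratio, we use two textbook facts. The second is needed only for Theorem 1.

**First passage** (Karatzas and Shreve 1991, §3.5). Let $T$ be the first time that $\mu t+W_t$ reaches $\ell>0$. Then

$$\mathrm E[e^{-T}]=e^{-\ell(\sqrt{\mu^2+2}-\mu)},\qquad \mathrm E[T]=\ell/\mu\ \ (\mu>0),\qquad \mathrm P(T<\infty)=e^{2\mu\ell}\ \ (\mu<0).\tag{9}$$

**Finite-horizon stopping** (Peskir and Shiryaev 2006, §§2 and 7). Let $G$ be continuous on $\mathbb R\times[0,\infty)$ with $|G(w,s)|\le|w|$. Suppose that $U(w,s)=\sup_{\nu\le s}\mathrm E[G(w+Z_\nu,s-\nu)]$ is continuous. Then the first entry into $\{U=G\}$ is optimal, and $U$ is a classical solution of $U_s=U_{ww}/2$ on $\{U>G\}$.

**Proof of Lemma 1.** The first two statements are equivalent by (4). Put $\xi=w-\theta$. The process $wt-X_t=\xi t-W_t$ generates the same filtration as $X$, and $-W$ is a Brownian motion independent of $\xi$. Moreover,

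$$\mathrm E[\theta f(\theta)]=w\,\mathrm E[1-e^{-\tau}]-\mathrm E[\xi(1-e^{-\tau})].$$

This is negative for some $\tau$ exactly when $w<b(s)$. □

**Proof of Lemma 2.** Assume $d>0$, and let $q>0$ solve $q(q+1)d^2=2$. Under $\mathrm P_y$, the process $W_t=X_t-yt$ is a Brownian motion, and the likelihood ratio of $\mathrm P_x$ to $\mathrm P_y$ up to time $t$ is $L_t=\exp\{(x-y)W_t-d^2t/2\}$. By the choice of $q$,

$$e^{-t}L_t^{-q}=\exp\{-q(x-y)W_t-q^2d^2t/2\}$$

is a positive $\mathrm P_y$-martingale. Convexity gives $L^{-q}\ge1+q-qL$. Optional sampling and a change of measure now yield

$$1\ge \mathrm E_y[e^{-\tau}L_\tau^{-q};\tau<\infty]\ge(1+q)\mathrm E_y[e^{-\tau}]-q\,\mathrm E_x[e^{-\tau}]=1-(1+q)f(y)+qf(x).$$

Hence $f(x)\le Kf(y)$ with $K=1+1/q$. Finally,

$$K+\frac1K=2+\frac1{q(q+1)}=2+\frac{d^2}2\le e^{d/\sqrt2}+e^{-d/\sqrt2}.$$

Since $k+1/k$ increases for $k\ge1$, both bounds on $K$ follow. □

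**Proof of Lemma 3.** Stop at time 1 if $M_1>0$, and otherwise never stop. This earns $e^{-1}\mathrm E[M_1^+]>0$, so $B>0$. Taking $w=0$ in Lemma 1 gives $b(s)>0$.

For any rule, Lemma 2 gives $f(x)\ge f(0)e^{-x/\sqrt2}$ when $x\geq0$, and the reverse inequality when $x<0$. Therefore

$$\mathrm E[\theta f(\theta)]\ge f(0)\,\mathrm E[\theta e^{-\theta/\sqrt2}]=f(0)\,(w-s/\sqrt2)\,\mathrm E[e^{-\theta/\sqrt2}].$$

So (5) fails at $w=s/\sqrt2$, and $b(s)\le s/\sqrt2$. □

**Proof of Theorem 1.** *Part (a).* The rules $\tau=0$ and $\tau=\infty$ give $B\ge\max\{0,w\}$. Lemmas 1 and 3 give the form of $\mathcal C$ and $0<b<\infty$.

In (3), a negative payoff can be exchanged for zero by waiting until $\nu=s$. We may therefore take the positive part of the payoff, and allow $\nu>s$ with payoff zero. Brownian scaling then gives, for every real $k$,

$$\frac{B(k\sqrt s,s)}{\sqrt s}=\sup_\nu \mathrm E\big[(k+Z_\nu)^+e^{-\nu/(s(1-\nu)^+)}\big],\qquad \frac{B(ks,s)}{s}=\sup_\nu \mathrm E\big[(k+Z_\nu)^+e^{-\nu/(1-s\nu)^+}\big].$$

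The first expression is nondecreasing in $s$ and the second is nonincreasing. Thus, for $\lambda\ge1$,

$$\sqrt\lambda\,B(w/\sqrt\lambda,s)\le B(w,\lambda s)\le\lambda B(w/\lambda,s),\qquad\text{and so}\qquad\sqrt\lambda\,b(s)\le b(\lambda s)\le\lambda b(s).$$

It follows that $b$ is continuous and strictly increasing. Since $B$ is 1-Lipschitz in $w$ by (3), it also follows that $B$ is jointly continuous.

Apply the finite-horizon result with $G=we^{-1/s}$ and $U=e^{-1/s}B$, both set to zero at $s=0$. The function $U$ is continuous there because $0\le B\le|w|+\sqrt s$. This shows that $\tau^*$ is optimal.

*Part (b).* The equation $U_s=U_{ww}/2$ is the stated equation for $B$, and $B=w$ for $w\ge b(s)$. It remains to find the left derivative at $b=b(s)$. Let $w<b$, and let $\tau^*$ be optimal at $(w,s)$. Using the same stopping time of $Z$ at $(b,s)$ gives

$$(b-w)\,\mathrm E[e^{-\tau^*}]\le B(b,s)-B(w,s)\le b-w,$$

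where the second inequality holds because $B(b,s)=b$ and $B(w,s)\ge w$. Since $b(s_t)\le b$, the time $\tau^*$ is at most the first $t$ with $Z_{s-s_t}=b-w$. That time tends to zero almost surely as $w\uparrow b$. The left derivative is therefore 1.

*Part (c).* The payoff in (1) equals $-c/\delta+e^{-\delta T}(\Theta+c/\delta)$. Set

$$\theta=\frac{\Theta+c/\delta}{\sigma\sqrt\delta},\qquad \tau=\delta T,\qquad X_t=\frac{\sqrt\delta}{\sigma}\Big(Y_{t/\delta}+\frac{ct}{\delta^2}\Big)=\theta t+\sqrt\delta\,W_{t/\delta}.$$

This is problem (2) with $w=(\mu_0+c/\delta)/(\sigma\sqrt\delta)$ and $s=1/(\delta t_0)$, and the payoff is $\sigma\sqrt\delta\,\theta e^{-\tau}-c/\delta$. Part (a) gives the threshold. □

**Proof of Theorem 2.** By Lemma 1, it is enough to decide when (5) holds.

*Small $s$.* Lemma 3 gives the upper bound. For the lower bound, stop when $X$ first reaches $\varepsilon>0$. By (9), $f(x)=1-e^{-\varepsilon g(x)}$ with $g(x)=\sqrt{x^2+2}-x$. Since $0\le f/\varepsilon\le g$, dominated convergence gives $\mathrm E[\theta f(\theta)]/\varepsilon\to\mathrm E[\theta g(\theta)]$ as $\varepsilon\to0$. So (5) holds whenever $\mathrm E[\theta g(\theta)]<0$.

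Now $xg(x)\le\sqrt2\,x-x^2+|x|^3$. For $w=\kappa s$ with $\kappa<1/\sqrt2$ fixed,

$$\mathrm E[\theta g(\theta)]\le(\sqrt2\,\kappa-1)s+O(s^{3/2}).$$

This is negative for small $s$, so $b(s)>\kappa s$ for small $s$.

*Large $s$.* Fix a real $u\neq0$ and put

$$w=z\sqrt s,\qquad z=(2\log s-\log\log s-\log16\pi+u)^{1/2}.$$

To prove (8), we show that for all large $s$, (5) fails if $u>0$ and holds if $u<0$. All limits below are as $s\to\infty$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Since $s\phi(z)=e^{-u/2}\sqrt{8\log s}$ and $z\sim\sqrt{2\log s}$,

$$s\phi(z)/z\to2e^{-u/2}.\tag{10}$$

For a function $H$ of polynomial growth, the substitution $\theta=-wv/z^2$ gives

$$w\,\mathrm E[\theta^-H(\theta^-/w)]=\frac{s\phi(z)}{z}\int_0^\infty H(v/z^2)\,v\,e^{-v-v^2/(2z^2)}\,dv.\tag{11}$$

*Upper bound ($u>0$).* Choose $\eta>0$ with $(1+\eta)^2<e^{u/2}$. Take any stopping rule, and let $f_*\ge0$ be the infimum of $f$ on $[0,(1+\eta)w]$. For $x<0$, the quadratic bound in Lemma 2 gives

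$$f(x)\le f_*\,w^2H(|x|/w),\qquad\text{where }H(y)=\frac2{w^2}+\frac{(1+\eta+y)^2}2.$$

Hence

$$\mathrm E[\theta f(\theta)]\ge f_*\,w\,\Big\{\mathrm E\big[\theta/w;\ 0\le\theta/w\le1+\eta\big]-w\,\mathrm E[\theta^-H(\theta^-/w)]\Big\}.$$

The expression in braces does not depend on the rule. Its first term tends to 1, because $\theta/w\sim\texttt{Normal}(1,z^{-2})$. By (10), (11) and dominated convergence, the subtracted term tends to $(1+\eta)^2e^{-u/2}<1$. So (5) fails for all large $s$.

*Lower bound ($u<0$).* For $0<\eta<1/2$, use the rule $\tau=\min\{\tau_1,\tau_2\}$, where

$$\tau_1=\inf\{t:X_t\ge\eta/w+wt/2\},\qquad\tau_2=\inf\{t:X_t\ge z^3/w\}.$$

The first time is Wald's one-sided test of drift $0$ against drift $w$. The second caps the delay when the drift is positive but unusually small. By (9),

$$\begin{aligned}
xf(x)&\le x\,\mathrm E_x[\tau_1]=\frac\eta w\cdot\frac{x}{x-w/2}\le\frac{2\eta(1-\eta)}{(1-2\eta)\,w}&&\text{for }x\ge(1-\eta)w,\\
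xf(x)&\le x\,\mathrm E_x[\tau_2]=z^3/w&&\text{for }x>0,\\
f(x)&\ge1-\mathrm P_x(\tau_1<\infty)-\mathrm P_x(\tau_2<\infty)\ge1-e^{-\eta}-e^{-2z^3|x|/w}&&\text{for }x<0.
\end{aligned}$$

Use the second bound only for $0<x<(1-\eta)w$, a range whose prior probability is at most $\Phi(-\eta z)$. With $H(y)=1-e^{-\eta}-e^{-2z^3y}$, this gives

$$w\,\mathrm E[\theta f(\theta)]\le\frac{2\eta(1-\eta)}{1-2\eta}+z^3\Phi(-\eta z)-w\,\mathrm E[\theta^-H(\theta^-/w)].$$

The middle term tends to zero. Also $H(v/z^2)=1-e^{-\eta}-e^{-2zv}$ is bounded and tends to $1-e^{-\eta}$ for each $v>0$. By (10) and (11), the right side tends to

$$\frac{2\eta(1-\eta)}{1-2\eta}-2e^{-u/2}(1-e^{-\eta})=2\eta\,(1-e^{-u/2})+O(\eta^2).$$

Since $u<0$, this is negative for a small enough fixed $\eta$. So (5) holds for all large $s$. □
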